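# Density estimation from real and artificial data: the optimal rate depends on the number of monotone pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real random variable with distribution function $G$, and let $Y=m(X)$ have a density $f$. We estimate $f$ from $n$ observations of $(X,Y)$ and $N$ further observations of $X$. Assume that $m=g\circ G$, where $g$ maps $[0,1]$ onto itself, is Lipschitz continuous with a given constant $L>4$, and has at most $k$ monotone pieces. Assume also that $f$ is Hölder smooth of order $r$ on $[0,1]$. We show that, up to constant factors, the minimax $L_1$–error is $(n+N)^{-r/(2r+1)}$ plus
$$n^{-r}\ \ (k=1),\qquad n^{-\frac{2r}{r+2}}\ \ (k=2),\qquad (n^3\log n)^{-\frac r{2r+3}}\ \ (k=3),\qquad n^{-\frac{3r}{2r+3}}\ \ (4\le k\le\infty).$$
Thus, for large $N$, three pieces are easier than four by exactly a power of $\log n$, and four pieces are as hard as no restriction on their number. Without the Lipschitz condition the second term is $n^{-r/(r+1)}$ for every fixed finite $k\ge2$.

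*AMS classification:* Primary 62G07; secondary 62C20, 62G20.

*Key words and phrases:* Density estimation, $L_1$–error, artificial data, minimax lower bound, nonregular estimation.

## 1 Introduction

Consider i.i.d. real random variables $X,X_1,X_2,\dots$ with distribution $\mu$, and an unknown function $m$ for which $Y=m(X)$ has a density $f$. We want to estimate $f$ from
$$X_1,\dots,X_{n+N}\qquad\text{and}\qquad Y_i=m(X_i),\quad 1\le i\le n.$$
Devroye, Felber and Kohler (2013) introduced this problem in three forms:

- (i) the classical model, $N=0$;
- (ii) the finite information model, $0<N<\infty$;
- (iii) the full information model, $N=\infty$, which means that $\mu$ is known.

They use a regression estimate $m_n$ to generate artificial observations $m_n(X_{n+i})$, prove $L_1$–consistency of a kernel estimate based on them, and ask for a minimax theory. For real $X$ they also consider a canonical version of the problem, in which $X$ is replaced by the uniform random variable $U=G(X)$. Here $G$ is the distribution function of $X$, which is necessarily continuous.

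We determine the minimax rates in this canonical version. Fix $r>0$, $C>0$ and $L>4$, and set $\ell=\lceil r\rceil-1$. For $k\in\{1,2,\dots,\infty\}$ let $\mathcal P_k$ be the class of pairs $(\mu,m)$ with $m=g\circ G$, where $g$ is a continuous map of $[0,1]$ onto itself and the following conditions hold.

- **(A1)** $Y$ has a density $f$ which is $(r,C)$-smooth on $[0,1]$, i.e., $|f^{(\ell)}(y)-f^{(\ell)}(z)|\le C|y-z|^{r-\ell}$ for $y,z\in[0,1]$.
- **(A2)** $g$ is Lipschitz continuous with constant $L$.
- **(A3)** $[0,1]$ can be divided into at most $k$ intervals, called *laps*, on each of which $g$ is monotone. For $k=\infty$ this condition is void.

The laps are unknown. No further assumption is made on $\mu$; for instance, the Cantor example of Devroye, Felber and Kohler (2013) has $g(u)=u$. We study
$$R_k(n,N)=\inf_{\hat f}\ \sup_{(\mu,m)\in\mathcal P_k}\mathbf E\int|\hat f(y)-f(y)|\,dy.$$
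Our main result gives its order for all $k$, $r$ and $N$. For Lipschitz densities and large $N$ the rates are
$$n^{-1},\qquad n^{-2/3},\qquad n^{-3/5}(\log n)^{-1/5},\qquad n^{-3/5}$$
for one, two, three, and four or more laps, respectively.

The following picture explains these rates. The distribution function $F(y)$ of $Y$ is the length of the set $\{g\le y\}$, which is determined by the at most $k$ solutions of $g(u)=y$. If $\mu$ is known and $y=Y_i$, then one solution is known exactly, and each of the others is known up to a gap between sample points. So we see $F(Y_i)$ with one-sided errors which, after rescaling, are nearly gamma distributed with shape at most $k-1$. The gamma location family is nonregular for shape one, borderline for shape two and regular for larger shapes.

This picture suggests an estimate, but it does not give a lower bound. The data contain no noise, and they contain much more than these approximate values of $F$. The main work is to construct a random Lipschitz function with $k$ laps which hides a perturbation of $F$ from every estimate.

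Rates for estimates based on artificial data were obtained by Felber, Kohler and Krzyżak (2015), and in related simulation models by Bott, Felber and Kohler (2015) and Kohler and Krzyżak (2021). With bandwidth $h$, the usual analysis of such an estimate gives a bound of order
$$h^r+(Nh)^{-1/2}+h^{-1}\,\mathbf E|m_n(X)-m(X)|.\tag{1}$$
For univariate Lipschitz functions the optimal interpolation error is of order $1/n$ (cf. Kohler and Krzyżak (2013)), and then (1) gives $n^{-r/(r+1)}$ for large $N$. All four of our rates are polynomially faster. Ditkowski, Fibich and Sagiv (2020, Theorem 4.7) obtain the rate $n^{-p}$ from an equidistant design when $m$ has $p+1$ continuous derivatives and $m'$ does not vanish. Our case $k=1$ is a simple random design counterpart of their result. We know of no earlier result in which the rate depends on the number of laps.

Two of our tools are borrowed. The estimate for $k\ge4$ uses control variates, as in randomized integration (Bakhvalov (1959)), prediction-powered inference (Angelopoulos et al. (2023)) and multifidelity estimation of distribution functions (Han et al. (2023)). For $k\ge4$ our contribution is the lower bound. The behavior of nonregular location families, including the logarithm in the borderline case, is classical (cf. Woodroofe (1972) and Ibragimov and Has'minskii (1981)). Nonparametric regression with independent one-sided errors is treated by Hall and Van Keilegom (2009) and by Jirak, Meister and Reiß (2014). Like the latter, we control a polynomial fit through its error on several subintervals.

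Section 2 treats monotone functions. Section 3 defines the estimates and states the main result, and Section 4 shows what happens without (A2). Section 5 lists open questions, and the Appendix proves the main result.

Throughout, $\bar n=n+N$, and $n$ is larger than a constant depending on $r,C,L$. We write $\lesssim$ and $\asymp$ for relations that hold up to factors depending only on $r,C,L$. All estimates vanish outside $[0,1]$.

## 2 The monotone case

We begin with facts that are used for every $k$. There is a constant $B=B(r,C)$ such that
$$1/L\le f\le B\quad\text{on }[0,1].\tag{2}$$
The first inequality holds because $g$ is Lipschitz and onto. The second holds because $f$ is within $C$ of a polynomial of degree at most $\ell$, whose $L_1$–norm is at most $1+C$. Since $Y$ has a density, $g$ is strictly monotone on each lap.

Let $\hat G$ be the empirical distribution function of $X_1,\dots,X_{\bar n}$. Set $U_i=G(X_i)$, and write the empirical distribution function of $U_1,\dots,U_{\bar n}$ as $u+\alpha(u)$. For $N=\infty$ set $\hat G=G$ and $\alpha=0$. Then $\hat G(X_i)=U_i+\alpha(U_i)$ almost surely. For a fixed interval $A$,
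$$\mathbf E\sup_{u,u'\in A}|\alpha(u)-\alpha(u')|^2\lesssim |A|/\bar n.\tag{3}$$
This follows from the Dvoretzky–Kiefer–Wolfowitz inequality after conditioning on the binomial number of points in $A$.

All lower bounds use the same densities. Fix an infinitely differentiable function $\phi\not\equiv0$ with compact support in $(0,1)$ and $0\le\phi\le1$. For $1/h\in\mathbb N$ and $\omega\in\{0,1\}^{1/h}$ set
$$F_\omega(y)=y+\epsilon h^{r+1}\sum_{b=0}^{1/h-1}\omega_b\,\phi(y/h-b),\qquad f_\omega=F_\omega'.\tag{4}$$
For a small constant $\epsilon>0$, every $f_\omega$ is $(r,C)$-smooth with values in $[1/2,3/2]$.

Suppose that the law $P_\omega$ of the data arises from a pair $(\mu,m)$, or a mixture of pairs, for which $Y$ has density $f_\omega$. Suppose also that $\int\min(dP_\omega,dP_{\omega'})\ge c_0$ whenever $\omega$ and $\omega'$ differ in one coordinate. Assouad's lemma then says that every estimate has expected error at least $\frac12c_0\epsilon h^r\int|\phi'|$ for one of these pairs. To find $c_0$ we may use Le Cam's inequality
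$$\int\min(dP,dP')\ge\frac12\Big(\int\sqrt{dP\,dP'}\Big)^2,\tag{5}$$
where the integral on the right is the Hellinger affinity (cf. Tsybakov (2009), Chapter 2).

**Proposition 1** *For $0\le N\le\infty$ we have $R_1(n,N)\asymp n^{-r}+\bar n^{-r/(2r+1)}$.*

**Proof.** For the lower bound, first let $X$ be uniform, $g=F_\omega^{-1}$ and $h=1/n$. Changing one coordinate of $\omega$ changes $g$ only on an interval of length $1/n$. So we can take $c_0=(1-1/n)^n\ge1/4$.

For $N<\infty$, let next $X$ have density $f_\omega$, let $m(x)=x$ on $[0,1]$, and let $1/h=\lceil\bar n^{1/(2r+1)}\rceil$. For neighboring $\omega$, the affinity of one observation is at least $1-c\epsilon^2h^{2r+1}$. For small $\epsilon$ the affinity of the whole sample is therefore at least $1/2$. This gives the second term.

For the upper bound choose $h\ge1/n$ with $h\asymp\max\{1/n,\bar n^{-1/(2r+1)}\}$ and $1/h$ even. We call the intervals $[2jh,(2j+1)h]\subset[0,1]$ *windows*. The data show whether $g$ increases or decreases. Accordingly set $V_i=\hat G(X_i)$ or $V_i=1-\hat G(X_i)$, so that $V_i=F(Y_i)\pm\alpha(U_i)$.

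Given $y$, let $S$ be the least integer such that $[y-Sh,y+Sh]$ contains $\ell+2$ windows occupied by observations $Y_i$. Take one observation from each of $\ell+2$ such windows, and interpolate the points $(Y_i,V_i)$ by a polynomial of degree at most $\ell+1$. Let $\hat f(y)$ be its derivative at $y$. If $S>1/h$, set $\hat f(y)=0$.

For $s\le1/h$ the interval $[y-sh,y+sh]$ contains between $s/2-2$ and $s+1$ windows, each of probability at least $1/(Ln)$. A union bound gives $\mathbf P\{S>s\}\lesssim e^{-s/(3L)}$. If $S=s$, the Lagrange basis polynomials have derivatives at $y$ bounded by $(\ell+1)s^\ell/h$. Compare the interpolation polynomial with the Taylor polynomial of $F$ at $y$, shifted by a constant. By (2), (3) and the Cauchy–Schwarz inequality,
$$\mathbf E|\hat f(y)-f(y)|\lesssim\sum_{s\le 1/h}\frac{s^\ell}{h}\Big((sh)^{r+1}+\sqrt{sh/\bar n}\Big)\mathbf P\{S=s\}^{1/2}+e^{-1/(3Lh)}\lesssim h^r+(\bar nh)^{-1/2}.\qquad\square$$

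## 3 The general piecewise monotone model

Define
$$h_1=n^{-1},\qquad h_2=n^{-\frac2{r+2}},\qquad h_3=(n^3\log n)^{-\frac1{2r+3}},\qquad h_k=n^{-\frac3{2r+3}}\quad(4\le k\le\infty).$$
Set $t_k=nh_k^{r+1}$ and
$$\lambda_2(t)=t,\qquad\lambda_3(t)=t^2\log(1/t),\qquad\lambda_4(t)=t^2.$$
For $k=2,3,4$ both $t_k$ and $1/(nh_k)$ tend to zero polynomially fast, and
$$nh_k\,\lambda_k(t_k)\asymp1.\tag{6}$$
Our estimates use a bandwidth $h\asymp\max\{h_k,\bar n^{-1/(2r+1)}\}$ such that $1/h$ is a multiple of $2(\ell+12)$.

**Two or three laps.** Let $\nu=n/2$, and let $M$ be an independent Poisson random variable with mean $\nu$. We use only the first $M$ labelled pairs. This randomization is a convenience, since averaging over $M$ does not increase the risk.

Order the pairs so that $X_{(1)}<\dots<X_{(M)}$, and denote their labels by $Y_{(1)},\dots,Y_{(M)}$. Put $X_{(0)}=-\infty$, $X_{(M+1)}=\infty$, $Y_{(0)}=Y_{(1)}$ and $Y_{(M+1)}=Y_{(M)}$. Define
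$$F^-(y)=\sum_{i=0}^M\big(\hat G(X_{(i+1)})-\hat G(X_{(i)})\big)\,\mathbb I_{[\max(Y_{(i)},Y_{(i+1)})\le y]},$$
$$F^+(y)=\sum_{i=0}^M\big(\hat G(X_{(i+1)})-\hat G(X_{(i)})\big)\,\mathbb I_{[\min(Y_{(i)},Y_{(i+1)})<y]}.$$
These are distribution functions of two artificial samples. In the first, each $X_j$ receives the larger of its two neighboring labels, and in the second it receives the smaller one.

With $t=t_k$ let
$$\psi(x)=\frac{t}{t+\min(x_+,1)}-\frac t{t+1}.$$
This function is nonincreasing, has values in $[0,1]$ and vanishes on $[1,\infty)$. For a window $I$, defined as in Section 2, and a polynomial $P$ set
$$T_I(P)=\sum_{i\le M:\,Y_i\in I}\Big\{\psi\big(\nu(F^+(Y_i)-P(Y_i))\big)-\psi\big(\nu(P(Y_i)-F^-(Y_i))\big)\Big\},$$
$$d_I(P)=\inf\{s>0:\ T_I(P-s)<0<T_I(P+s)\}.$$
The statistic $T_I(P)$ is nondecreasing in $P$.

Divide $[0,1]$ into *blocks* $J$ of length $2(\ell+12)h$. Each block contains $\ell+12$ windows. Among the polynomials of degree at most $\ell+1$, let $\hat P_J$ minimize, up to $h^{r+1}$, the sixth largest of the numbers $d_I(P)$, $I\subset J$. On $J$ let $\hat f$ be $\hat P_J'$, truncated to $[0,B]$. If $M>n$ or some window is empty, set $\hat f=0$.

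**Four or more laps.** Let $n'=\lfloor n/2\rfloor$. Let $m_n(x)$ be the label of the largest of $X_1,\dots,X_{n'}$ not exceeding $x$, or the label of the smallest one if there is none. Choose a Lipschitz function $K$ on $\mathbb R$ which vanishes outside $[0,1]$, integrates to one and has vanishing moments of orders $1,\dots,\ell$. Put $K_h(y,z)=h^{-1}K(\pm(z-y)/h)$, with the plus sign for $y\le1/2$ and the minus sign otherwise. Define
$$\hat f(y)=\frac1{\bar n-n'}\sum_{i=n'+1}^{\bar n}K_h(y,m_n(X_i))+\frac1{n-n'}\sum_{i=n'+1}^{n}\big\{K_h(y,Y_i)-K_h(y,m_n(X_i))\big\}.\tag{7}$$
For $N=\infty$ the first average is replaced by the integral with respect to $\mu$.

These estimates cannot be improved by more than a constant factor.

**Theorem 1** *Let $r>0$, $C>0$ and $L>4$, and let $\mathcal P_k$ be defined by (A1)–(A3). For all sufficiently large $n$, all $0\le N\le\infty$ and all $1\le k\le\infty$,*
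$$R_k(n,N)\asymp(n+N)^{-\frac r{2r+1}}+\begin{cases}n^{-r},&k=1,\\[2pt] n^{-\frac{2r}{r+2}},&k=2,\\[2pt] (n^3\log n)^{-\frac r{2r+3}},&k=3,\\[2pt] n^{-\frac{3r}{2r+3}},&4\le k\le\infty.\end{cases}$$
*The second term remains a lower bound if $X$ is known to be uniform on $[0,1]$.*

**Proof.** See Proposition 1 for $k=1$ and the Appendix for $k\ge2$.

**Corollary 1** *Under the assumptions of Theorem 1, $R_k(n,0)\asymp n^{-r/(2r+1)}$ for every $k$. For $N=N(n)$, the finite information model attains the rate of the full information model if and only if $n+N$ is at least of order $h_k^{-(2r+1)}$.*

**Proof.** The second term in Theorem 1 is $h_k^r$, and $h_k\le n^{-1/(2r+1)}$. Both assertions follow by comparing the two terms. $\square$

For $r=1$ the required numbers of unlabelled observations are of order $n^3$, $n^2$, $n^{9/5}(\log n)^{3/5}$ and $n^{9/5}$ for $k=1,2,3$ and $k\ge4$.

**Remark 1.** In their discussion of linear interpolation, Devroye, Felber and Kohler (2013) expect rates arbitrarily close to $n^{-3/2}$ for twice continuously differentiable $m$, a regular design and Lipschitz $f$. Take $r=1$ in the first construction of Proposition 1. Then $X$ is uniform, $f$ is Lipschitz on the range of $m$, and $m'$ and $m''$ are bounded uniformly in $n$ and $\omega$. So, uniformly over such problems, no estimate is faster than $1/n$.

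**Remark 2.** If $g$ is differentiable at an interior local extremum with value $y$, then $\mathbf P\{|Y-y|\le\delta\}/\delta\to\infty$ as $\delta\to0$, and $f$ is unbounded. Under (A1), a nonmonotone $g$ is therefore not differentiable at its turning points. A typical example is $m(x)=|x|$ with a smooth positive design density on $[-1,1]$. Strengthening (A2) by requiring differentiability would leave only the case $k=1$.

## 4 Laps without a Lipschitz condition

The distinction between two, three and four laps disappears if one lap is allowed to be very steep. In that case the bound (1) gives the optimal rate for large $N$.

**Theorem 2** *Let $2\le k<\infty$, and omit (A2) from the definition of $\mathcal P_k$. Then the minimax risk is of order $n^{-r/(r+1)}+\bar n^{-r/(2r+1)}$, with constants depending on $r$, $C$ and $k$.*

**Proof.** If $y$ lies between $m_n(X)$ and $m(X)$, then the spacing of $U_1,\dots,U_{n'}$ containing $U$ contains one of the at most $k$ solutions of $g(u)=y$. This has probability at most $2k/n'$. Integrating over $y$ gives $\mathbf E|m_n(X)-m(X)|\le2k/n'$.

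Use the first average in (7) as the estimate. We have $\int K_h(y,z)^2dy\lesssim1/h$ and $\int|K_h(y,z)-K_h(y,z')|\,dy\lesssim|z-z'|/h$. Hence its risk is at most a constant times $h^r+(\bar nh)^{-1/2}+(nh)^{-1}$. Take $h=\max\{n^{-1/(r+1)},\bar n^{-1/(2r+1)}\}$.

The lower bound $\bar n^{-r/(2r+1)}$ follows from Proposition 1. For the other term let $X$ be uniform, and use (4) with $1/h=\lceil n^{1/(r+1)}\rceil$. Put $a_1(y)=(1-h^r)y$ and $a_2=F_\omega-a_1$. Both functions are strictly increasing if $\epsilon$ is small. The equations
$$g(a_1(y))=g(1-a_2(y))=y$$
define a continuous function with two laps, and $g(U)$ has density $f_\omega$. Changing one coordinate of $\omega$ changes $g$ only on an interval of length $h^{r+1}\le1/n$. Assouad's lemma applies with $c_0=1/4$. $\square$

## 5 An outlook

Our estimates depend on $r$ and on the bound $k$. We do not know whether one estimate attains all rates in Theorem 1, including the logarithmic gain for three laps.

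Between Theorems 1 and 2 lie the functions with finitely many laps which are Hölder continuous with exponent less than one. Their rates are not determined here. Nor do we treat smooth nonmonotone functions $g$, for which $f$ has poles.

In our lower bounds the least favorable function changes with $n$. It would be interesting to know whether a single function can exhibit the difference between three and four laps.

## 6 Appendix: Proof of Theorem 1

We use the Mecke formula (cf. Last and Penrose (2017), Chapter 4). For a Poisson process $\Pi$ with nonatomic intensity measure $\gamma$ and a measurable function $\Phi\ge0$, it states that
$$\mathbf E\sum_{x_1,\dots,x_j\in\Pi\ \mathrm{distinct}}\Phi(x_1,\dots,x_j,\Pi)=\int\mathbf E\,\Phi(x_1,\dots,x_j,\Pi\cup\{x_1,\dots,x_j\})\,\gamma(dx_1)\cdots\gamma(dx_j).$$
For the upper bounds it suffices to show that the risk is $\lesssim h^r+(\bar nh)^{-1/2}$.

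### 6.1 The upper bound for four or more laps

Condition on the first $n'$ pairs. The estimate (7) has mean $\int K_h(y,z)f(z)\,dz$, which differs from $f(y)$ by $\lesssim h^r$. Moreover,
$$\int_0^1K_h(y,z)^2dy\lesssim\frac1h,\qquad\int_0^1\big(K_h(y,z)-K_h(y,z')\big)^2dy\lesssim\frac{|z-z'|^2}{h^3}.$$
By (A2), $|m_n(X)-m(X)|$ is at most $L$ times the length of the spacing containing $U$. Thus $\mathbf E|m_n(X)-m(X)|^2\lesssim n^{-2}$. Bounding the variances of the two averages separately, we obtain
$$\mathbf E\int|\hat f-f|\lesssim h^r+(\bar nh)^{-1/2}+(nh)^{-3/2}.$$
The last term is $\lesssim h^r$ because $h\gtrsim h_4$.

### 6.2 The upper bound for two and three laps

The set $\Pi=\{U_1,\dots,U_M\}$, taken from the infinite sequence $(U_i)$, is a Poisson process of intensity $\nu$ on $[0,1]$. Put $\delta=20(\log n)/n$, so that $h\ge10L\delta$ for large $n$. Let $\mathcal E$ be the event that $M\le n$ and all spacings of $\Pi\cup\{0,1\}$ are shorter than $\delta$. Then $\mathbf P(\mathcal E^c)\lesssim n^{-2}\lesssim h^r$. The loss is bounded, so we only have to bound it on $\mathcal E$. On this event every window is occupied.

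*In the first step we describe the errors of $F^\pm$.* The values of $g$ at the ends of its laps are called critical levels. There are at most four of them. A window is *regular* if its distance from every critical level exceeds $h/3$. Since the windows are at distance at least $h$ from each other, at most four are not regular.

Let $I$ be regular. There is a number $q\in\{0,\dots,k-1\}$ such that $g(u)=y$ has exactly $q+1$ solutions for every $y\in I$. By (A2), they are farther than $3\delta$ from the ends of the laps. From each solution move in the direction in which $g$ decreases, until a point of $\Pi\cup\{0,1\}$ is reached. Let $D^-(y)$ be $\nu$ times the total distance travelled. Define $D^+(y)$ in the same way with the opposite directions. A solution which belongs to $\Pi$ contributes zero to both.

Let $S_y^\pm$ be the union of the spacings counted in $F^\pm(y)$, on the $U$–scale. On $\mathcal E$, a spacing containing a solution lies inside one lap. On every other spacing, $g-y$ has constant sign. So $S_y^\pm$ is obtained from $\{g\le y\}$ by moving the solutions as just described, and
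$$F^\pm(y)=F(y)\pm D^\pm(y)/\nu+\alpha(S_y^\pm)\qquad(y\in I).\tag{8}$$
Here $\alpha(S)$ is the sum of the increments of $\alpha$ over the intervals forming $S$.

Let $J$ be the block containing $I$, let $y_J$ be its left end, and let $J^+$ be its $h$–neighborhood. Within each lap, $S_y^\pm$ and $\{g\le y_J\}$ differ by an interval contained in $g^{-1}(J^+)$. Therefore
$$|\alpha(S^\pm_y)-\alpha(\{g\le y_J\})|\le\Omega_J,$$
where $\Omega_J$ is the sum of the oscillations of $\alpha$ on the intersections of the laps with $g^{-1}(J^+)$. By (2) and (3), $\mathbf E\Omega_J\lesssim\sqrt{h/\bar n}$.

Let $P_J^*$ be the Taylor polynomial of $F$ of degree $\ell+1$ at $y_J$, plus the constant $\alpha(\{g\le y_J\})$. Put $\beta_J=C|J|^{r+1}+\Omega_J$. On $\mathcal E$, (8) gives
$$|F^\pm(y)-P_J^*(y)\mp D^\pm(y)/\nu|\le\beta_J\qquad(y\in I).\tag{9}$$

*In the second step we reduce the problem to a location problem.* For regular $I$ define
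$$T_I^0(s)=\sum_{i\le M:\,Y_i\in I}\big\{\psi(D^+(Y_i)-s)-\psi(D^-(Y_i)+s)\big\},$$
$$\theta_I=\inf\{s>0:T_I^0(-s)<0<T_I^0(s)\}.$$
By (9) and the monotonicity of $\psi$, we have $d_I(P_J^*)\le\beta_J+\theta_I/\nu$ on $\mathcal E$.

Let $\Theta_J$ be the second largest $\theta_I$ among the regular windows in $J$. At most five of the numbers $d_I(P_J^*)$ exceed $\beta_J+\Theta_J/\nu$. By the choice of $\hat P_J$, there are thus at least $\ell+2$ windows in which both $d_I(P_J^*)$ and $d_I(\hat P_J)$ are at most $\beta_J+\Theta_J/\nu+h^{r+1}$.

Any two polynomials satisfy
$$\min_I|P_1-P_2|\le d_I(P_1)+d_I(P_2).$$
Otherwise, after possibly exchanging them, we would have $P_1-s_1\ge P_2+s_2$ on $I$ for some $s_1>d_I(P_1)$ and $s_2>d_I(P_2)$. This gives the contradiction $0>T_I(P_1-s_1)\ge T_I(P_2+s_2)>0$.

So $|\hat P_J-P_J^*|\lesssim\beta_J+\Theta_J/\nu$ at $\ell+2$ points of $J$ with mutual distances at least $h$. Lagrange interpolation and Taylor's theorem yield
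$$\int_J|\hat f-f|\lesssim\beta_J+\Theta_J/\nu\quad\text{on }\mathcal E.\tag{10}$$

*In the third step we show that $\mathbf E\{\Theta_J\mathbb I_{\mathcal E}\}\lesssim t$.* Fix a regular window $I$ and $s\in[t,1]$. The summand of $T_I^0(s)$ belonging to $Y_i$ depends only on the distances defining $D^\pm(Y_i)$, each truncated at $2/\nu$. The intervals of radius $2/\nu$ around the $q+1$ solutions are disjoint. If one solution is added to $\Pi$, the other $q$ truncated distances in either direction, multiplied by $\nu$, are independent truncated standard exponential variables.

Let $\Gamma$ be a sum of $q$ independent standard exponential variables, and let $p_I=\mathbf P\{Y\in I\}\ge h/L$. The Mecke formula gives
$$\mathbf ET_I^0(s)=\nu p_I\Psi,\qquad\Psi=\mathbf E\{\psi(\Gamma-s)-\psi(\Gamma+s)\}.$$
If $q=0$, then $\Psi=s/(t+s)\ge1/2$. If $q\in\{1,2\}$, then
$$\Psi\ge\int_0^1\frac t{(t+x)^2}\,\mathbf P\{x<\Gamma\le x+s\}\,dx\ge e^{-2}s\int_0^1\frac{t\,x^{q-1}}{(t+x)^2}\,dx.$$
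The last integral is of order $1$ for $q=1$, and of order $t\log(1/t)$ for $q=2$. Since $q\le k-1$, in all cases
$$\Psi\gtrsim(s/t)\,\lambda_k(t).\tag{11}$$

For $a\ge0$ we have $\psi(a)^2\le2(\psi(a)-\psi(a+t))$. This is clear if $a+t\ge1$. Otherwise it follows from $\psi(a)\le t/(t+a)$, because the difference equals $t^2/((t+a)(2t+a))$. Taking $a=(\Gamma-s)_+$ gives
$$\mathbf E\psi(\Gamma+s)^2\le\mathbf E\psi(\Gamma-s)^2\le2\Psi.\tag{12}$$

To bound the variance, cut $I$ into cells $Q$ of length between $1/\nu$ and $2/\nu$. Let $T_Q$ be the part of $T_I^0(s)$ with $Y_i\in Q$, and let $M_Q$ be its number of summands. By (A2), $T_Q$ depends only on the points of $\Pi$ whose labels are within $2L/\nu$ of $Q$. So it is independent of $T_{Q'}$ for all but a bounded number of cells $Q'$, and
$$\operatorname{Var}T_I^0(s)\lesssim\sum_Q\mathbf ET_Q^2\le\sum_Q\mathbf E\Big\{M_Q\sum_{i\le M:\,Y_i\in Q}\big(\psi(D^+(Y_i)-s)^2+\psi(D^-(Y_i)+s)^2\big)\Big\}.$$
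Apply the Mecke formula to each of the two terms, and condition on the $q$ truncated distances occurring in it. Given these, $\Pi$ has no points inside the explored intervals, has at most $q$ points at their ends, and is Poisson elsewhere. The conditional mean of $M_Q$, including the added point, is therefore at most $1+q+2B$. With (12) we obtain $\operatorname{Var}T_I^0(s)\lesssim\nu p_I\Psi$.

The same calculation applies to $-T_I^0(-s)$. By Chebyshev's inequality, (11) and (6),
$$\mathbf P\{T_I^0(s)\le0\ \text{ or }\ T_I^0(-s)\ge0\}\lesssim\frac1{\nu p_I\Psi}\lesssim\frac ts.$$
For different regular windows these events depend on disjoint parts of $\Pi$, so they are independent. Hence $\mathbf P\{\Theta_J>s\}\lesssim(t/s)^2$ for $t\le s\le1$. On $\mathcal E$ we have $D^\pm(Y_i)\le2\nu\delta$ in every regular window, so $\Theta_J\le1+2\nu\delta$. Consequently
$$\mathbf E\{\Theta_J\mathbb I_{\mathcal E}\}\lesssim t+\int_t^1(t/s)^2ds+t^2\log n\lesssim t.$$

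Summing (10) over the blocks gives the risk bound $h^r+(\bar nh)^{-1/2}+t/(nh)$. The last term equals $h_k^{r+1}/h$, which is $\lesssim h^r$.

### 6.3 The lower bound

The classes $\mathcal P_k$ increase with $k$. In view of Proposition 1, it suffices to prove the lower bound $h_k^r$ for $k\in\{2,3,4\}$ and uniform $X$. The unlabelled data then carry no information.

In this subsection let
$$1/h=\lceil1/h_k\rceil,\qquad W=\lceil2nh\rceil,\qquad\nu=W/h\in[2n,3n],$$
$$\tau=\epsilon\nu h^{r+1},\qquad\Delta(z)=\tau\phi(z/W).$$
Implied constants do not depend on $\epsilon\in(0,1]$. We have $0\le\Delta\le\tau$, $|\Delta'|+|\Delta''|\lesssim\tau$ and $\tau\asymp\epsilon t_k\to0$. By (6),
$$W\lambda_k(\tau)\lesssim\epsilon.\tag{13}$$
We give the statistician a sample of Poisson size with mean $\nu$. It contains $n$ observations except with exponentially small probability, and estimates of $f_\omega$ may be truncated to $[0,3/2]$. So it is enough to prove the bound for this sample.

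*In the first step we construct a random function with $k$ laps.* Let $\mathcal I$ consist of the intervals $[i-1,i+1]$, $i=1,\dots,W-1$, and all dyadic subintervals of $[0,W]$ of length at most one. For $I\in\mathcal I$ let $\Lambda_I(z)=\operatorname{dist}(z,\mathbb R\setminus I)$. These tent functions form the Faber–Schauder basis of the continuous functions on $[0,W]$ which vanish at both ends. Series in this basis are summed in order of decreasing $|I|$.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\mathbb R^k$. For coefficients $\eta=(\eta_{I,j})_{I\in\mathcal I,\,j<k}$ and $\vartheta\in[0,1]$ define
$$\xi^\eta=\kappa\sum_{I\in\mathcal I}|I|^{1/8}\Lambda_I\sum_{j<k}\eta_{I,j}(\mathbf e_j-\mathbf e_k),\qquad a^{\vartheta,\eta}(z)=\frac zk(1,\dots,1)+\xi^\eta(z)+\vartheta\Delta(z)\mathbf e_1.$$
We take the $\eta_{I,j}$ independent with density
$$p(x)=\cos^2(\pi x/2)\,\mathbb I_{[|x|\le1]}.$$
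The coordinates of $\xi^\eta$ are then differentiable at nondyadic points, and their Lipschitz constants are $\lesssim\kappa$. Since $1/L<1/k<1$, we can fix $\kappa>0$ such that, for large $n$,
$$1/L\le(a_j^{\vartheta,\eta})'\le1.$$
Moreover, $a_j^{\vartheta,\eta}(0)=0$, $a_j^{\vartheta,\eta}(W)=W/k$ and
$$\sum_ja_j^{\vartheta,\eta}(z)=z+\vartheta\Delta(z).\tag{14}$$

Given $\omega\in\{0,1\}^{1/h}$ and independent copies $\eta^b$ of $\eta$, define $A_j:[0,\nu]\to[0,\nu/k]$ by
$$A_j(bW+z)=bW/k+a_j^{\omega_b,\eta^b}(z)\qquad(0\le z\le W).$$
Define $g$ on its $j$th lap by
$$g\Big(\frac{j-1}k+\frac{A_j(z)}\nu\Big)=\frac z\nu\quad(j\text{ odd}),\qquad g\Big(\frac jk-\frac{A_j(z)}\nu\Big)=\frac z\nu\quad(j\text{ even}).$$
Then $g$ is continuous and onto, and it satisfies (A2) and (A3). By (14), $g(U)$ has the density $f_\omega$ of (4), whatever the values of the $\eta^b$.

An observation $(X,Y)$ is equivalent to a triple $(z,j,A_j(z))$. We call $z=\nu Y$ its *position*, and the number $j$ of the lap containing $X$ its *color*. Under the mixture, the data with positions in the different intervals $[bW,(b+1)W]$ are independent.

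It therefore remains to study one interval. Given $\eta$, the set $\mathcal Z$ of pairs $(z,j)$ is a Poisson process on $[0,W]\times\{1,\dots,k\}$ with intensity $(a_j^{\vartheta,\eta})'(z)$. We observe $\mathcal Z$ and the values $a_j^{\vartheta,\eta}(z)$ for $(z,j)\in\mathcal Z$. We show that, for small $\epsilon$, the laws of these data for $\vartheta=0$ and $\vartheta=1$ have affinity at least $1/2$.

Let $\mathbf P_\vartheta$ be the joint law of $(\mathcal Z,\eta)$, and let $Z$ be the set of positions. By (14), under $\mathbf P_{1/2}$ the set $Z$ is a Poisson process of intensity $1+\Delta'/2\le2$, and it is independent of $\eta$.

*In the second step we divide the perturbation among the laps so that no observation sees it.* We construct functions $\chi_1,\dots,\chi_k$ with Lipschitz derivatives, depending on $\mathcal Z$, such that
$$\sum_j\chi_j=1\qquad\text{and}\qquad\chi_j(z)=0\quad\text{for all }(z,j)\in\mathcal Z.\tag{15}$$

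Call $R\subset Z$ *admissible* if it has $k$ elements and diameter at most one, or if it has one element. Put $z_R=\max R$. Put $u_R=\min R$ in the first case and $u_R=z_R-1$ in the second. Let
$$b_R=z_R-u_R,\qquad\rho_R=\min\big\{1,\operatorname{dist}(\{u_R,z_R\},Z\setminus R)\big\}.$$
Both are positive almost surely. Omitting the index $R$ on the right, define
$$\sigma_R(y)=\begin{cases}0,&y\le u-\rho,\\ (y-u)\,(1-(u-y)/\rho)^2/b,&u-\rho\le y\le u,\\ (y-u)/b,&u\le y\le z,\\ 1+(y-z)\,(1-(y-z)/\rho)^2/b,&z\le y\le z+\rho,\\ 1,&y\ge z+\rho.\end{cases}$$
This function has a Lipschitz derivative, and
$$|\sigma_R-\mathbb I_{[z_R,\infty)}|\le b_R^{-1},\qquad|\sigma_R'|\le b_R^{-1},\qquad\|\sigma_R''\|_{L_{4/3}}\lesssim b_R^{-1}\rho_R^{-1/4}.\tag{16}$$
The last bound holds because $|\sigma_R''|\le4/(b_R\rho_R)$ on two intervals of length $\rho_R$, and $\sigma_R''=0$ elsewhere. Furthermore, $\sigma_R(y)=\mathbb I_{[y\ge z_R]}$ for all $y\in Z\setminus(u_R,z_R)$.

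We assign the perturbation to the color that has been absent longest. This is the least recently used rule of paging (cf. Sleator and Tarjan (1985)). To start it, pretend that color $j$ also occurs at $-j-1$. For $y\ge0$ let $o(y)$ be the color whose last occurrence in $(-\infty,y]$ is earliest.

The function $o$ jumps exactly at the positions $z$ with color $o(z-)$. At such a jump let $u^*$ be the last occurrence of $o(z)$ before $z$. Neither $o(z-)$ nor $o(z)$ occurs in $(u^*,z)$, whereas all other colors do. If $z-u^*\le1$, let $R(z)$ consist of the last occurrences of the $k$ colors in $(-\infty,z]$. Otherwise let $R(z)=\{z\}$. In both cases $R(z)$ is admissible, and neither $o(z-)$ nor $o(z)$ occurs in $(u_{R(z)},z)$. Set
$$\chi=\mathbf e_{o(0)}+\sum_{\text{jumps }z}\big(\mathbf e_{o(z)}-\mathbf e_{o(z-)}\big)\,\sigma_{R(z)}.$$
The coordinates of $\chi$ sum to one. If $(y,j)\in\mathcal Z$, then $\sigma_{R(z)}(y)=\mathbb I_{[y\ge z]}$ in every term involving $\mathbf e_j$. The $j$th coordinate therefore telescopes to $\mathbb I_{[o(y)=j]}$. This is zero, since $j$ is the most recent color at $y$. So (15) holds.

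*In the third step we bound the size of $\chi$ in terms of the positions alone.* For a unit cell $Q=[i,i+1]\subset[0,W]$ let $Q^+$ be its closed $2$–neighborhood, and let $N_Q=|Z\cap Q^+|$. Define
$$H_Q=1+\sum_Rb_R^{-1}\rho_R^{-1/4},\qquad w=H_Q+\sum_R|\sigma_R''|\quad\text{on }Q,$$
where both sums run over the admissible $R\subset Q^+$ with $b_R\ge\tau$. By (16), $\|w\|_{L_{4/3}(Q)}\lesssim H_Q$.

Let $\mathcal G$ be the event that $b_R\ge\tau$ for all admissible $R$. The function $\sigma_R-\mathbb I_{[z_R,\infty)}$ vanishes on $Q$ unless $R\subset Q^+$. Comparing $\chi$ with $\mathbf e_{o(\cdot)}$ and using (16), we find that on $\mathcal G$
$$|\chi_j|\le H_Q,\qquad|\chi_j'|\le H_Q,\qquad|\chi_j''|\le w\quad\text{on }Q.\tag{17}$$

We claim that
$$\mathbf P_{1/2}(\mathcal G^c)\lesssim W\lambda_k(\tau),\qquad\tau^2\,\mathbf E_{1/2}\{(1+N_Q)H_Q^2\}\lesssim\lambda_k(\tau).\tag{18}$$
The expected number of $k$–subsets of $Z$ with diameter less than $\tau$ is $\lesssim W\tau^{k-1}\le W\lambda_k(\tau)$. This proves the first bound.

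For the second bound, note that $H_Q$ has at most $(1+N_Q)^k$ terms. Hence
$$(1+N_Q)H_Q^2\le(1+N_Q)^{k+1}\Big(1+\sum_Rb_R^{-2}\rho_R^{-1/2}\Big).$$
Apply the Mecke formula. When a fixed set $R$ is added to $Z$, we have $\mathbf P\{\rho_R\le x\}\le8x$ for $x<1$, so $\mathbf E\rho_R^{-3/4}\lesssim1$. Also $N_Q$ is at most $k$ plus a Poisson variable with bounded mean. Hölder's inequality gives $\mathbf E\{(1+N_Q)^{k+1}\rho_R^{-1/2}\}\lesssim1$, uniformly in $R$. The $k$–tuples in $Q^+$ with diameter in $db$ have measure $\lesssim b^{k-2}db$, and singletons have $b_R=1$. Thus
$$\mathbf E_{1/2}\{(1+N_Q)H_Q^2\}\lesssim1+\int_\tau^1b^{k-4}\,db.$$
For $k=2,3,4$ the right side is of order $1/\tau$, $\log(1/\tau)$ and $1$, respectively. This proves (18), and it is the source of the three different rates.

Now let $v=\Delta\cdot(\chi-\mathbf e_1)$. Its coordinates sum to zero and vanish at $0$ and $W$. So $v=\xi^s$ for a coefficient sequence $s=s(\mathcal Z)$. For $I=[i-1,i+1]$, the coefficient of $\Lambda_I$ in $v_j$ is $v_j(i)$. For dyadic $I$ of length at most one, it is half the difference between the mean slopes of $v_j$ on the two halves of $I$, so its absolute value is at most $\int_I|v_j''|$. By (17), on $\mathcal G$ we have in both cases
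$$|s_{I,j}|\lesssim\bar s_I:=\tau\,|I|^{-1/8}\int_Iw.$$
Hölder's inequality gives $\int_Iw\le|I|^{1/4}\|w\|_{L_{4/3}(I)}$. Since $2\ge4/3$, it follows that
$$\sum_{I\subset Q,\ |I|=2^{-l}}\bar s_I^2\le\tau^22^{-l/4}\|w\|^2_{L_{4/3}(Q)}.$$
Summing over $l\ge0$ and $Q$, and adding the intervals of length two, we obtain
$$\sum_{I\in\mathcal I}\bar s_I^2\lesssim\tau^2\sum_QH_Q^2.\tag{19}$$

*In the fourth step we compare both hypotheses with their midpoint.* For $\vartheta=\frac12\pm\frac12$ set $\tilde\eta=\eta\mp s/2$. Then
$$a^{\vartheta,\eta}=a^{1/2,\tilde\eta}\pm\Delta\chi/2.\tag{20}$$
By (15), the observed values are $a_j^{1/2,\tilde\eta}(z)$ for $(z,j)\in\mathcal Z$. So under both hypotheses the data are the same function of $(\mathcal Z,\tilde\eta)$. Their affinity is therefore at least that of the two laws $\tilde{\mathbf P}_\pm$ of $(\mathcal Z,\tilde\eta)$.

Take as reference measure the product of the law of $\eta$ and the law of a Poisson process with intensity $1/k$ in each color. The total intensity is always $W$, so $\mathbf P_\vartheta$ has density $\prod_{(z,j)\in\mathcal Z}k\,(a_j^{\vartheta,\eta})'(z)$. Shift $\eta$ for fixed $\mathcal Z$, and use (20) and (15). This gives the inequality of measures $\tilde{\mathbf P}_\pm\ge\Xi_\pm\cdot\mathbf P_{1/2}$, where
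$$\Xi_\pm=\prod_{I,j}\frac{p(\eta_{I,j}\pm s_{I,j}/2)}{p(\eta_{I,j})}\ \prod_{(z,j)\in\mathcal Z}\Big(1\pm\frac{\Delta(z)\chi_j'(z)}{2(a_j^{1/2,\eta})'(z)}\Big).$$
To justify the infinite product, fix $s$. Under the law of $\eta$ its partial products form a nonnegative supermartingale, so they converge. By Fatou's lemma, the measure with the limit as density is dominated by the shifted product measure on cylinder sets, and hence on all measurable sets. Whenever the first product is positive, the shifted coefficients lie in $[-1,1]$, so the second product is positive too.

The affinity is thus at least $\mathbf E_{1/2}\sqrt{\Xi_+\Xi_-}$. In this expression the terms of first order cancel. Indeed, $\cos(x+y)\cos(x-y)=\cos^2x-\sin^2y$ implies, for $|x|<1$,
$$\frac{\sqrt{p(x+y/2)\,p(x-y/2)}}{p(x)}\ge\Big(1-\frac{y^2}{p(x)}\Big)_+.$$
Here we use that $x\pm y/2\in(-1,1)$ whenever the right side is positive. For the second product we use $\sqrt{(1+x)(1-x)}\ge1-x^2$ for $|x|\le1$. Since $\prod(1-x_i)_+\ge1-\sum x_i$ for nonnegative $x_i$, we conclude that on $\mathcal G$
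$$\sqrt{\Xi_+\Xi_-}\ge1-c\sum_{I,j}\frac{\bar s_I^2}{p(\eta_{I,j})}-L^2\tau^2\sum_QN_QH_Q^2.$$

The numbers $\bar s_I$ depend only on $Z$, which is independent of $\eta$ under $\mathbf P_{1/2}$. Also $\mathbf E\{1/p(\eta_{I,j})\}=2$. By (19), (18) and (13),
$$1-\mathbf E_{1/2}\sqrt{\Xi_+\Xi_-}\lesssim\mathbf P_{1/2}(\mathcal G^c)+\tau^2\sum_Q\mathbf E_{1/2}\{(1+N_Q)H_Q^2\}\lesssim W\lambda_k(\tau)\lesssim\epsilon.$$
For a sufficiently small constant $\epsilon$ the affinity is at least $1/2$. By (5), Assouad's lemma applies with $c_0=1/8$ and gives a lower bound of order $h^r\asymp h_k^r$. $\square$
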